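# How many repairable systems can be pooled before minimal repair becomes untestable?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Failure times from several repairable systems are often merged into one record, which is checked for the Poisson property and then smoothed. We ask when such a check is possible if the rate of occurrence of failures (ROCOF) is unknown. The alternative is a fleet of $m$ independent and identical trend-renewal systems in equilibrium, each with of order $k$ failures, and the system labels are lost. The ROCOF is bounded above and below and lies in a Sobolev ball of order $\beta>1/2$. The lifetime law satisfies regularity conditions, and its renewal spectrum approaches the Poisson spectrum at rate $|\omega|^{-a}$, with $a>1/2$. We prove that, as $k\to\infty$, the critical fleet size is $k^{2\beta+(2\beta+1-a)_+/(2a-1)}$, with an extra factor $\log k$ when $a=2\beta+1$. For fleets of smaller order, an explicit quadratic test is uniformly consistent. For fleets of larger order, no test has limiting worst-case power above its level. With $\beta=2$ and Weibull lifetimes of shape two, the critical size is $k^5$.

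*Keywords:* ROCOF; NHPP; Trend-renewal process; Superposition; Minimax testing.

*2020 MSC:* 62M07, 62N05, 60G55

**Nomenclature**

| Symbol | Meaning |
|---|---|
| NHPP | Nonhomogeneous Poisson process |
| TRP | Trend-renewal process |
| $m$, $k$ | Number of systems; length of the observation window |
| $r$, $R$ | ROCOF of one system; its integral |
| $P_r$, $P_r^m$ | Law of one TRP; law of $m$ pooled copies |
| $\Pi_g$ | Law of the NHPP with intensity $g$ |
| $N(g)$ | Sum of $g$ over the points of $N$ |
| $\widehat c(\omega)$ | $\int e^{i\omega x}c(x)\,dx$ |

## 1. INTRODUCTION

A single repairable system seldom fails often enough to reveal the shape of its ROCOF, so the records of similar systems are commonly merged. Gámiz *et al.* [1] do this for the hydraulic systems of six mining machines before drawing a SiZer map. Their analysis treats the merged record as an NHPP. They check this on the merged record itself, after estimating the intensity nonparametrically as in Gámiz and Lindqvist [2]. The natural competing model is the TRP of Lindqvist *et al.* [3], in which repair is not minimal.

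In this procedure the labels are discarded, and the ROCOF is only assumed to be smooth. Adding machines improves the estimate of the ROCOF. The purpose of this paper is to find out what it does to the check, or to any other test based on the same information.

The literature on superposition suggests two opposite answers. Sums of many sparse point processes are nearly Poisson (Grigelionis [4]), with error bounds given by Schuhmacher [5] and Chen and Xia [6]. Cong *et al.* [7] obtain a Wasserstein approximation without sparsity. On the other hand, pooling preserves the variance-to-mean ratio of counts, a fact that goes back to Cox and Smith [8]. Second moments likewise survive the loss of labels in the broken sample problem (Jiao *et al.* [9]).

Recent work on testing includes the parametric goodness-of-fit tests of Can *et al.* [10] for large populations. There are also tests that are valid under every Cox law and consistent against each fixed stationary non-Cox law satisfying an ergodicity condition [11, Theorem 5.2]. None of these results treats a growing fleet together with a nonparametric trend, and we know of no earlier determination of the fleet size at which testing breaks down.

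We find the exact order of this size for equilibrium TRPs with a Sobolev ROCOF, under conditions A1–A3 below. Enlarging the fleet turns a solvable testing problem into an unsolvable one. Neither the loss of labels nor the unknown ROCOF has this effect alone.

Several ingredients have precedents. Quadratic tests for Poisson intensities were studied by Ingster and Kutoyants [12]. Wang *et al.* [13] used a random mean function to imitate a change of variance in regression. Our lower bound uses Lindeberg's replacement method, smoothness inequalities in a convolution algebra in the manner of Roos [14], and the extraction of a Bernoulli part in the manner of McDonald [15]. The difficulty here is that the pooled law is asymptotically singular to the NHPP with the same ROCOF. We must therefore compare two mixtures in total variation, on a growing window, with the mixing variable acting through a time change.

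Section 2 gives the model and the main theorem. Section 3 constructs the test, and Section 4 constructs the trends that defeat every test. Section 5 treats gamma and Weibull lifetimes, and Section 6 concludes. The proofs are in the appendices.

## 2. THE MODEL AND THE CRITICAL FLEET SIZE

### 2.1. Pooled trend-renewal systems

Let $F$ be a lifetime distribution with mean one and density $f$. Let $\xi$ be the stationary renewal process on $\mathbb R$ with gap law $F$. Its renewal density and covariance density are
$$u=\sum_{j\ge1}f^{*j},\qquad c(x)=u(|x|)-1 .$$
The mean measure of its increasing $j$-tuples of points has density $\prod_{i<j}u(x_{i+1}-x_i)$.

Systems are observed on $[0,k]$, where $k$ is a positive integer. Given a measurable $r:[0,k]\to[1/2,2]$, put $R(t)=\int_0^t r$. One system has $\xi((0,R(t)])$ failures up to time $t$. This is the equilibrium version of the TRP. Its law is $P_r$ and its ROCOF is exactly $r$. Exponential $F$ corresponds to minimal repair, for which $c=0$ and $P_r=\Pi_r$.

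Fix $\beta>1/2$ and $L>0$. Let $\mathcal R_k$ consist of the functions $r:[0,k]\to[1/2,2]$ that have a representation
$$r(t)=\sum_{l\in\mathbb Z}r_l\,e^{i\pi lt/k},\qquad \sum_l|l|^{2\beta}|r_l|^2\le L^2. \tag{1}$$
After the window is rescaled to $[0,1]$, this is a fixed Sobolev class. The period is $2k$, so no periodicity is imposed on $[0,k]$.

We observe only the superposition $S=N_1+\dots+N_m$ of $m$ independent systems. For a fixed nonexponential $F$, we test
$$H_0:\ S\sim\Pi_{mr}\ \text{ for some } r\in\mathcal R_k,\qquad H_1:\ S\sim P_r^m\ \text{ for some } r\in\mathcal R_k.$$
The best guaranteed power at level $\alpha$ is
$$\mathrm{Pow}(m,k)=\sup_\phi\ \inf_{r\in\mathcal R_k}\int\phi\,dP_r^m .$$
The supremum runs over all tests $\phi$, possibly randomized, with $\int\phi\,d\Pi_{mr}\le\alpha$ for every $r\in\mathcal R_k$.

### 2.2. Main result

**Theorem 1.** *Let $\beta>1/2$, $L>0$ and $0<\alpha<1$. Suppose that $F$ satisfies:*

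*A1. The density $f$ is continuous and positive on $(0,\infty)$.*

*A2. The function $c$ is locally absolutely continuous on $(0,\infty)$, and $\int_0^\infty\{(1+x^2)c(x)^2+x^2c'(x)^2\}\,dx<\infty$.*

*A3. For some $a>1/2$ and $\kappa\ne0$, $\widehat c(\omega)\sim\kappa|\omega|^{-a}$ as $|\omega|\to\infty$.*

*Define*
$$m^*(k)=\begin{cases}k^{\,2\beta+(2\beta+1-a)/(2a-1)},&a<2\beta+1,\\ k^{2\beta}\log k,&a=2\beta+1,\\ k^{2\beta},&a>2\beta+1.\end{cases}\tag{2}$$
*Let $k\to\infty$ and $m=m(k)\ge1$.*

*(i) If $m/m^*(k)\to0$, then $\mathrm{Pow}(m,k)\to1$.*

*(ii) If $m/m^*(k)\to\infty$, then $\mathrm{Pow}(m,k)\to\alpha$.*

Condition A2 implies $c\in L^1$. Together with A3, it gives $|\widehat c(\omega)|\le C(1+|\omega|)^{-a}$.

The form of (2) has an informal explanation. A random ripple of size $m^{-1/2}$ in the ROCOF can offset $\widehat c$ at all frequencies up to $W$. Its cost in (1) is of order $m^{-1}k^{2\beta}\int_1^W\omega^{2\beta-a}d\omega$. The frequencies above $W$ carry information of order $kW^{1-2a}$, so the ripple must reach $W\approx k^{1/(2a-1)}$. This becomes affordable at $m\approx m^*(k)$.

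## 3. A TEST FOR FLEETS BELOW THE CRITICAL SIZE

Put $d=\lfloor\beta\rfloor+1$. Choose a smooth real function $\psi$, supported in $(0,1)$, with $\|\psi\|_2=1$ and orthogonal to all polynomials of degree less than $d\lceil a\rceil$. For $M\in\{1,2,4,\dots\}$ and $0\le j<kM$, let $\psi_{M,j}(t)=M^{1/2}\psi(Mt-j)$, and define
$$Q_M=\sum_j\left\{S(\psi_{M,j})^2-S(\psi_{M,j}^2)\right\}.$$
Each summand is a squared kernel contrast minus its estimated Poisson variance.

For a nonempty finite set $\mathcal D$ of such $M$, with largest element $\bar M$, put
$$T=\frac1{mk}\sum_{M\in\mathcal D}M^{2\beta}Q_M,\qquad 
\Theta=\frac m{k^{2\beta}}+\frac{\bar M^{2\beta+1/2}}{k^{1/2}}\left(1+\frac{\bar M^{1/4}}{m^{1/2}}\right).$$
For large $k$, the scales are chosen as follows.

- If $a<2\beta+1$, use only the least $M\ge\max\{\log k,M^\circ\}$, where $(M^\circ)^{2\beta+1/2}=mk^{1/2-2\beta}$.
- If $a=2\beta+1$, use all $M$ between $\log k$ and $k^{1/(4\beta+2)}$.
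- If $a>2\beta+1$, use only the least $M\ge\log(2+k^{2\beta}/m)$.

**Proposition 2.** *There is a constant $C_0=C_0(\beta,L,\psi)$ such that rejecting when $|T|>C_0\alpha^{-1/2}\Theta$ gives a test of level $\alpha$, for all $m$, $k$ and $\mathcal D$. Under the assumptions of Theorem 1(i), with the scales above, its power tends to one uniformly over $\mathcal R_k$.*

This proves Theorem 1(i). The test depends on $F$ only through $a$.

*Remark.* If the labels are kept, applying the test to one system gives consistency for every fleet size. If instead $r$ is known, a time change reduces the problem to $r\equiv1$. The term $mk^{-2\beta}$ then disappears from the bounds in Appendix A and can be dropped from $\Theta$. One scale $M\asymp\log k$ again gives consistency for every fleet size.

## 4. TRENDS THAT CONCEAL THE TYPE OF REPAIR

Suppose that $m/m^*(k)\to\infty$. Put
$$\lambda=\min\{\log k,\ \log(m/m^*(k))\},\qquad W=\lambda k^{1/(2a-1)},\qquad \omega_l=\pi l/k .$$
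Write $\widehat c=\widehat c^{\,+}-\widehat c^{\,-}$ for the decomposition into positive and negative parts, and define the covariance functions
$$K_0(x)=\frac1{2k}\sum_{|\omega_l|\le W}\widehat c^{\,+}(\omega_l)e^{i\omega_lx},\qquad 
K_1(x)=\frac1{2k}\sum_{|\omega_l|\le W}\widehat c^{\,-}(\omega_l)e^{i\omega_lx}.$$
For $h=0,1$, let $\eta^{(h)}$ be a real, centred, stationary Gaussian trigonometric polynomial with covariance $K_h$. Set $v=1+K_0(0)+K_1(0)$ and $\tau=2\sqrt{mv}\,\log m$. The two random ROCOFs are
$$r^{(h)}=1+\frac\tau m+\frac{\eta^{(h)}}{\sqrt m}.\tag{3}$$
Under $H_0$, the ripple supplies the variance by which a TRP exceeds a Poisson process. Under $H_1$, it fills in the frequencies at which the TRP has less variance.

**Proposition 3.** *Under the assumptions of Theorem 1(ii), each $r^{(h)}$ belongs to $\mathcal R_k$ with probability tending to one. Let $\pi_h$ be its law conditioned on that event. Then, in total variation,*
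$$\left\|\int P_r^m\,\pi_1(dr)-\int\Pi_{mr}\,\pi_0(dr)\right\|\longrightarrow0 .$$

Thus every level-$\alpha$ test has $\pi_1$-average power at most $\alpha+o(1)$, uniformly over tests. The constant test has power $\alpha$, so Theorem 1(ii) follows.

## 5. APPLICATION TO GAMMA AND WEIBULL LIFETIMES

Let $F$ be gamma or Weibull with shape $b>1/2$, $b\neq1$, and characteristic function $\varphi$. Condition A1 is immediate. The formula for the spectrum of a stationary renewal process [16, Section 8.2] gives
$$\widehat c=2\,\mathrm{Re}\,\frac{\varphi}{1-\varphi},$$
initially in the sense of distributions. The right side extends smoothly across zero, because $F$ has all moments.

Both densities are smooth on $(0,\infty)$, decrease rapidly at infinity with all their derivatives, and have power expansions at zero. A term $x^{s-1}$ of such an expansion contributes $\Gamma(s)e^{i\pi s/2}\omega^{-s}$ to the expansion of the Fourier transform as $\omega\to+\infty$ [17, Section 2.8]. Applying this to $f(x)$ and $xf(x)$ gives $\varphi=O(\omega^{-b})$ and $\varphi'=O(\omega^{-b-1})$. Hence $\widehat c$, $\widehat c\,'$ and $\omega\widehat c\,'$ are in $L^2$. By Plancherel's theorem, so are $c$, $xc$ and $(xc)'$, which gives A2.

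For A3, use $\widehat c=2\,\mathrm{Re}(\varphi+\varphi^2)+O(\omega^{-3b})$.

- If $b$ is not an odd integer, then $\cos(\pi b/2)\ne0$ and $a=b$.
- For a gamma law with odd $b\ge3$, the next term of the density gives $a=b+1$.
- For a Weibull law with odd $b\ge3$, the coefficient of $\omega^{-2b}$ is a positive multiple of $(2b)!/2-(b!)^2>0$, so $a=2b$.

Table 1 gives the result for $\beta=2$, the order of smoothness assumed in [1].

Table 1: Critical fleet size for $\beta=2$.

| Lifetime law | Shape | $a$ | $m^*(k)$ |
|---|---|---|---|
| Gamma or Weibull | $3/4$ | $3/4$ | $k^{25/2}$ |
| Gamma or Weibull | $3/2$ | $3/2$ | $k^{23/4}$ |
| Gamma or Weibull | $2$ | $2$ | $k^{5}$ |
| Gamma | $3$ | $4$ | $k^{29/7}$ |
| Weibull | $3$ | $6$ | $k^{4}$ |

The hydraulic data have six machines and about 25 failures per machine, far below these orders. Since the theorem is asymptotic, this is only an indication that pooling is no obstacle there. The obstruction concerns large fleets with few failures per unit.

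## 6. CONCLUDING REMARKS

For the model of Section 2 and under A1–A3, minimal repair can be tested from a pooled record for fleets far larger than the number of failures per system. Beyond the order (2), the fluctuations that reveal the type of repair can be imitated or concealed by a smooth trend.

We have not determined the limiting power when $m$ is a constant multiple of $m^*(k)$, or the power of the particular graphical check in [1]. The equilibrium assumption also matters. Systems that all start new have an initial transient in their ROCOF, and Theorem 1 does not cover them.

## Appendix A. PROOF OF PROPOSITION 2

In both appendices, $C$ denotes positive constants that do not depend on $m$, $k$, $M$ or $r$. We write
$$c_r(s,t)=r(s)r(t)\,c(R(t)-R(s)).$$
The null hypothesis is the case $c=0$ of the moment calculations below. When $M$ is fixed we abbreviate $\psi_j=\psi_{M,j}$ and put $\tilde\psi_j=\psi_j\circ R^{-1}$.

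### A.1. The contribution of the trend

Let $e_{M,j}$ be the $L^2$ distance, on the cell $[j/M,(j+1)/M]$, from $r$ to the polynomials of degree less than $d$. Put $e_M^2=\sum_je_{M,j}^2$.

Split (1) at $|l|=kM$. Apply Taylor's formula on each cell to the low frequencies, and Parseval's identity on $[-k,k]$ to both parts. This gives
$$e_M^2\le Ck\sum_l|r_l|^2\min\{1,|l|/(kM)\}^{2d}.$$
Since $d>\beta$, summation over the powers of two yields
$$\sum_MM^{2\beta}e_M^2\le Ck\sum_l|r_l|^2(|l|/k)^{2\beta}\le Ck^{1-2\beta}.\tag{A.1}$$
By the vanishing moments of $\psi$, the vector $\mu_M=(\int\psi_jr)_j$ has Euclidean norm $|\mu_M|\le e_M$.

### A.2. Mean and variance

Put $\Gamma_M=\sum_j\iint c_r(s,t)\psi_j(s)\psi_j(t)\,ds\,dt$. We claim that
$$EQ_M=m^2|\mu_M|^2+m\Gamma_M,\qquad \mathrm{Var}\,Q_M\le C\left(m^2kM+m^3|\mu_M|^2+mkM^{3/2}\right).\tag{A.2}$$

Let $V_i=(N_i(\psi_j))_j$. Let $G_j(N)$ be the sum of $\psi_j(x)\psi_j(y)$ over ordered pairs of distinct points of $N$, and put $G=\sum_jG_j$. Then
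$$Q_M=\sum_{i\ne l}\langle V_i,V_l\rangle+\sum_iG(N_i).$$
Since $EV_i=\mu_M$ and $EG=|\mu_M|^2+\Gamma_M$, the formula for the mean follows.

For $g\in L^2$, we have $\mathrm{Var}\,N(g)\le2(1+\|c\|_1)\|g\|_2^2$. The covariance matrix $\Sigma$ of $V_i$ therefore has bounded operator norm. The variance of the first sum is
$$2m(m-1)\,\mathrm{tr}\,\Sigma^2+4m(m-1)^2\mu_M^\top\Sigma\mu_M\le C(m^2kM+m^3|\mu_M|^2).$$

For the second sum, note that $R$ maps each cell to an interval of length at most $2/M$, and that $\int_0^{2/M}u\le CM^{-1/2}$ by A2. So the factorial moments of orders two, three and four of the count in a cell are at most $CM^{-3/2}$. As $|\psi_j|\le CM^{1/2}$, we get $EG_j^2\le CM^{1/2}$.

For $j<l$, the product form of the density of four-tuples gives
$$\mathrm{Cov}(G_j,G_l)=4\int_{x_1<x_2<x_3<x_4}\tilde\psi_j(x_1)\tilde\psi_j(x_2)\tilde\psi_l(x_3)\tilde\psi_l(x_4)\,u(x_2-x_1)\,c(x_3-x_2)\,u(x_4-x_3)\,dx .$$
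After integration over $x_1$ and $x_4$, the integrand is at most $CM|c(x_3-x_2)|$ in absolute value. The covariances thus sum to at most $CkM$. Hence $\mathrm{Var}\,G\le CkM^{3/2}$, and (A.2) follows.

### A.3. The signal

We show that, for all sufficiently large $M$,
$$\mathrm{sgn}(\kappa)\,\Gamma_M\ge C^{-1}kM^{1-a}-Ce_M^2.\tag{A.3}$$
The Fourier transform of $\tilde\psi_j$ is $\Psi_j(\omega)=\int\psi_j\,r\,e^{i\omega R}dt$, and
$$\Gamma_M=\frac1{2\pi}\sum_j\int\widehat c\,|\Psi_j|^2d\omega .$$
We have $\|\tilde\psi_j\|_2^2\ge1/2$ and $\|\tilde\psi_j'\|_2^2\le2M^2\|\psi'\|_2^2$. With $C_1^2=8\|\psi'\|_2^2$, Plancherel's theorem gives
$$\frac1{2\pi}\int_{|\omega|\le C_1M}|\Psi_j|^2d\omega\ge\frac14.$$
By A3, there is a fixed $\omega_*$ such that
$$\mathrm{sgn}(\kappa)\,\widehat c(\omega)\ge C^{-1}M^{-a}1\{|\omega|\le C_1M\}-C\,1\{|\omega|\le\omega_*\}.$$

It remains to bound $\Psi_j$ for $|\omega|\le\omega_*$. On the $j$th cell, let $p$ be the $L^2$ projection of $r$ onto polynomials of degree less than $d$, and put $q(t)=\int_{j/M}^tp$. Then
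$$|p|\le C,\qquad |q|\le C/M,\qquad |R-R(j/M)-q|\le e_{M,j}.$$
On this cell, $re^{i\omega(R-R(j/M))}$ is therefore within $C(e_{M,j}+M^{-a})$ in $L^2$ of
$$p\sum_{l<\lceil a\rceil}(i\omega q)^l/l!.$$
This polynomial has degree less than $d\lceil a\rceil$, so $\psi_j$ annihilates it. Consequently $\sum_j|\Psi_j(\omega)|^2\le C(e_M^2+kM^{1-2a})$. Since $M^{1-2a}=o(M^{1-a})$, (A.3) follows.

### A.4. Level and power

Use (A.1), (A.2), Minkowski's inequality and the bound $m^{3/2}|\mu_M|\le m+m^2|\mu_M|^2$. They give
$$E\Big(T-k^{-1}\sum_{M\in\mathcal D}M^{2\beta}\Gamma_M\Big)^2\le C\Theta^2 .\tag{A.4}$$
Under $H_0$, every $\Gamma_M$ vanishes and the constant depends only on $\beta$, $L$ and $\psi$. Chebyshev's inequality gives the level.

Under the assumptions of Theorem 1(i), $\min\mathcal D\to\infty$. Put $s=\sum_{M\in\mathcal D}M^{2\beta+1-a}$. By (A.1) and (A.3), the centring term in (A.4) has absolute value at least $C^{-1}s-C\Theta$. It therefore suffices to check that $\Theta/s\to0$.

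If $a>2\beta+1$, then $mk^{-2\beta}$ is exponentially small in $M$, and $M\le C\log k$. Both terms of $\Theta$ are $o(s)$.

If $a=2\beta+1$, then $s\asymp\log k$, while $\Theta\le mk^{-2\beta}+2=o(\log k)$.

If $a<2\beta+1$, then $M\ge M^\circ$ gives
$$\Theta/s\le Ck^{-1/2}M^{a-1/2}\left(1+M^{1/4}m^{-1/2}\right).$$
This tends to zero when $M\le2\log k$. Otherwise $M\le2M^\circ\le2m$, so the last factor is bounded. Moreover, $m=o(m^*(k))$ is equivalent to $M^\circ=o(k^{1/(2a-1)})$, so the bound again tends to zero. ∎

## Appendix B. PROOF OF PROPOSITION 3

### B.1. Properties of the random trends

Throughout, $k$ is large. There is a fixed $\delta\in(0,1)$ such that
$$kv\le m^{1-\delta}.\tag{B.1}$$
Indeed, $v\le C\int_0^W(1+\omega)^{-a}d\omega$. If $a\ge1$, then $kv\le Ck\log k$, while $m\ge k^{2\beta}$ and $2\beta>1$. If $a<1$, then $kv\le Ck^{a/(2a-1)}\log k$, while $m^*(k)$ has the larger exponent $(4a\beta+1-a)/(2a-1)$. Fix an integer $n\ge6/\delta$.

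Let $\zeta$ be a centred Gaussian trigonometric polynomial with frequencies $|\omega_l|\le W$ and variance at most $mv$. By Bernstein's inequality for derivatives, $\sup|\zeta|$ is at most twice the maximum over a grid of mesh $1/W$ on one period. Hence, for every fixed $p$,
$$\Pr(\sup|\zeta|>\tau/2)\le CkWe^{-(\log m)^2/8}=O(m^{-p}).\tag{B.2}$$

Put $\varepsilon=2\tau/m$. Then $\varepsilon\sqrt k\to0$ by (B.1), and $1\le r^{(h)}\le1+\varepsilon$ with probability tending to one by (B.2). The Fourier coefficients of (3) satisfy
$$E\sum_l|l|^{2\beta}|r_l^{(h)}|^2\le\frac{Ck^{2\beta}}m\int_0^W(1+\omega)^{2\beta-a}d\omega\le C\lambda^{2\beta+1}\frac{m^*(k)}m\to0 .$$
Markov's inequality proves the first assertion of the proposition.

Regard $K_h$ as the kernel $K_h(t-s)$ on $[0,k]^2$. A subscript $1$ on $c$, $P$ or $\Pi$ will mean $r\equiv1$. We need the bounds
$$\|c_r\|_2+\|K_h\|_2\le C\sqrt k,\qquad \|c_1+K_1-K_0\|_2^2\le C(k^{-1}+kW^{1-2a})\to0.\tag{B.3}$$
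The first follows from a change of variables and Parseval's identity.

For the second, note that $K_0-K_1$ is a partial Fourier sum of $c^{\rm per}(x)=\sum_jc(x+2kj)$. The Cauchy–Schwarz inequality and A2 give $\int_{-k}^k(c-c^{\rm per})^2\le Ck^{-2}$. The omitted frequencies have squared norm
$$\frac1{2k}\sum_{|\omega_l|>W}\widehat c(\omega_l)^2\le CW^{1-2a}$$
on $[-k,k]$. Passing to kernels on $[0,k]^2$ multiplies squared norms by at most $k$. Finally, $kW^{1-2a}=\lambda^{1-2a}\to0$.

### B.2. A smoothing inequality

Finite signed measures on the space of finite point configurations form a commutative Banach algebra. The product is convolution, which corresponds to superposition. The norm $\|\cdot\|$ is total variation, normalized so that probability measures have norm one. The unit $\mathbf 1$ is the point mass at the empty configuration.

Let $\delta_x$ be the point mass at the configuration $\{x\}$, and define, setwise,
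$$D_x=\delta_x-\mathbf 1,\qquad D^j[g]=\int_{[0,k]^j}g(x_1,\dots,x_j)\,D_{x_1}\cdots D_{x_j}\,dx.$$
Then $\|D^j[g]\|\le2^j\|g\|_1$. Writing $D=D^1$, we have $\Pi_g=\exp D[g]$ for $g\ge0$. If $g\ge0$ and $g+\eta\ge0$, Taylor's formula gives
$$\Pi_{g+\eta}=\Pi_g\sum_{j<J}\frac{D[\eta]^j}{j!}+D[\eta]^J\int_0^1\frac{(1-s)^{J-1}}{(J-1)!}\,\Pi_{g+s\eta}\,ds.\tag{B.4}$$
The last integral has norm at most one.

Put $\ell=\lceil m/8\rceil$. A *background* is a law $B=P_r^\ell$ or $B=\Pi_r^\ell$ with $1/2\le r\le2$. Define the seminorm
$$\|\sigma\|_*=\sup_B\|\sigma B\|.$$
Multiplication by a probability measure does not increase it.

**Lemma B1.** *For each fixed $j$, $\|D^j[g]\|_*\le C_jm^{-j/2}\|g\|_2$.*

*Proof.* Only A1 will be used, so the Poisson case is included in the case $B=P_r^\ell$.

*Extracting Bernoulli points.* Starting from the first point of $\xi$ after $-10$, group the gaps into words. A word consists of two gaps if its first gap lies in $[1,4]$, and of one gap otherwise. The words are i.i.d. Given all their endpoints, their interiors are independent.

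For a word of length $y\in[5,6]$, put $z(y)=f(y)+\int_1^4f(x)f(y-x)\,dx$. Its interior is empty with probability $f(y)/z(y)$. It has a point at offset $x\in[1,4]$ with density $f(x)f(y-x)/z(y)$. By A1, both quantities exceed some $q_0>0$.

For a unit cell $I=(i,i+1]$, put
$$U_I=\int_I\delta_x\,dx,\qquad Y_I=(\mathbf 1+U_I)/2.$$
Say that a word *serves* $I$ if its length lies in $[5,6]$ and it starts in $(R(i)-3/2,R(i)-1]$. These starting intervals are disjoint, so a word serves at most one cell. If a word serves $I$, then $R(I)$ lies at offsets within $[1,4]$. The conditional law of its interior, in the original time scale, therefore dominates $q_0Y_I$. We may thus mark the word independently with probability $q_0$, in such a way that a marked interior has law $Y_I$.

The cell $I$ is served whenever its starting interval contains a point whose two adjacent gaps both lie in $[5,6]$. There is at most one such point, and by stationarity it exists with probability $(F(6)-F(5))^2/2$. So each system serves each cell by a marked word with probability at least some fixed $q>0$.

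Put $n_1=\lfloor q\ell/(2j)\rfloor$ and $A=\prod_IY_I^{n_1}$. By Hoeffding's inequality, the $\ell$ systems supply every cell with at least $jn_1$ marked words, except with probability at most $ke^{-q^2\ell/2}$. Conditioning on the endpoints and marks gives
$$B=A^j\nu+\nu',\qquad\|\nu\|\le1,\quad\|\nu'\|\le ke^{-q^2\ell/2}.\tag{B.5}$$

*One difference.* For $g\in L^2[0,k]$ and a configuration $\chi$, the measure $(\int_Ig(x)\delta_x\,dx)\,U_I^{i-1}$ has density $\chi(g1_I)/i$ with respect to $U_I^i$. Expanding $Y_I^{n_1}$ binomially, we obtain
$$D[g]A=\Delta g\cdot A+\int g(x)Z_x\,dx.$$
Here $\Delta g\cdot A$ is the measure whose density with respect to $A$ is
$$\Delta g(\chi)=\sum_I\left\{\frac{\chi(g1_I)}{n_1+1-\chi(I)}-(1-2^{-n_1})\int_Ig\right\},$$
and, for $x\in I$,
$$Z_x=2^{-n_1}\left(\delta_xU_I^{n_1}-Y_I^{n_1}\right)\prod_{I'\ne I}Y_{I'}^{n_1},\qquad\|Z_x\|\le2^{1-n_1}.$$

Under $A$, the summands of $\Delta g$ are independent and centred. Conditioning on $X=\chi(I)\sim\mathrm{Bin}(n_1,1/2)$ bounds the variance of one summand by
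$$\left\{E\frac X{(n_1+1-X)^2}+\mathrm{Var}\frac X{n_1+1-X}\right\}\int_Ig^2\le\frac C{n_1}\int_Ig^2.$$
For the last inequality, note that $x/(n_1+1-x)$ is $C/n_1$-Lipschitz on $[0,3n_1/4]$, and that $\Pr(X>3n_1/4)\le e^{-n_1/8}$. Thus $\Delta:L^2[0,k]\to L^2(A)$ has norm at most $Cn_1^{-1/2}$.

*Several differences.* Put $D_x'=D_xA-Z_x$. For $g\in L^2([0,k]^j)$, the measure $\int g\,D'_{x_1}\cdots D'_{x_j}\,dx$ is the image under superposition of $(\Delta^{\otimes j}g)\cdot A^{\otimes j}$. This holds for product functions by the previous step, and in general by linearity and $L^2$ continuity. Hence
$$\|D^j[g]A^j\|\le C_jn_1^{-j/2}\|g\|_2+C_j2^{-n_1}\|g\|_1 .$$
Combine this with (B.5). Since $\|g\|_1\le k^{j/2}\|g\|_2$, $k\le m$ and $n_1\asymp m$, the exponentially small terms are absorbed. ∎

### B.3. Two expansions

Write $\sigma\approx\sigma'$ if $\|\sigma-\sigma'\|_*\le Cm^{-1}(k/m)^{1/2}$.

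**Lemma B2.** *Uniformly over $1/2\le r\le2$,*
$$P_r\approx\Pi_r\left(\mathbf 1+\tfrac12D^2[c_r]\right).$$

*Proof.* If $T_1<T_2<\cdots$ are the failures in the window, then $P_r=E\prod_i(\mathbf 1+D_{T_i})$. Expand the product. Group the terms with at least $n$ factors $D$ according to their last $n$ factors. This gives
$$P_r=\sum_{j<n}D^j[\rho_j]+E\sum_{i_1<\dots<i_n}D_{T_{i_1}}\cdots D_{T_{i_n}}\prod_{l<i_1}\delta_{T_l},$$
where the term $j=0$ is $\mathbf 1$ and
$$\rho_j(x)=1\{x_1<\dots<x_j\}\prod_{i\le j}r(x_i)\prod_{i<j}\{1+c(R(x_{i+1})-R(x_i))\}.$$

In the remainder, fix $i_1=i$ and condition on $T_1,\dots,T_{i-1}$. The sum over $i_2,\dots,i_n$ becomes $D^n[g_i]$ times a probability measure, with $g_i(x)=p_i(R(x_1))\rho_n(x)$. Here $p_1=1-F$, and $p_i$ is a translate of $f$ for $i>1$.

Since $f\le1+|c|$, we have $f^2\le2f+4c^2$, so $f\in L^2$. Also $\int_0^{2k}u^2\le Ck$. Therefore $\|g_i\|_2^2\le Ck^{n-1}$. The expected number of indices $i$ for which $T_1,\dots,T_{i-1}$ lie in the window is at most $2k+1$. By Lemma B1 and (B.1), the remainder has seminorm at most $Ck(k/m)^{n/2}\le Cm^{-2}$.

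Next apply (B.4) with $g=0$, $\eta=r$, and $J=n$ or $n-2$. With Lemma B1 and (B.3), it gives
$$\Pi_r\left(\mathbf 1+\tfrac12D^2[c_r]\right)\approx\sum_{j<n}D^j[\tilde\rho_j],$$
where symmetrization shows that
$$\tilde\rho_j(x)=1\{x_1<\dots<x_j\}\prod_{i\le j}r(x_i)\Big\{1+\sum_{i<l}c(R(x_l)-R(x_i))\Big\}.$$

We have $\rho_j=\tilde\rho_j$ for $j\le2$. For $j\ge3$, change variables to $R(x_1)$ and the gaps $y_i=R(x_{i+1})-R(x_i)$, all of which lie in $[0,2k]$. Up to the bounded factor $\prod r(x_i)$, the difference $\rho_j-\tilde\rho_j$ is a sum of boundedly many terms of two kinds:

- products of at least two of the functions $c(y_i)$;
- terms $-c(y_i+\dots+y_l)$ with $l>i$.

Both $\int c^2$ and $\int|x|c^2$ are finite. In each squared term, two variables can therefore be integrated at bounded cost, and each remaining variable costs at most $Ck$. So $\|\rho_j-\tilde\rho_j\|_2^2\le Ck^{j-2}$. Lemma B1 now gives
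$$\|D^j[\rho_j-\tilde\rho_j]\|_*\le Cm^{-1}(k/m)^{(j-2)/2},$$
which suffices for $j\ge3$. ∎

**Lemma B3.** *Let $g=\tau+\zeta$, with $\zeta$ as in (B.2) and independent of $\eta^{(h)}$. Then*
$$E\,\Pi_{(g+\eta^{(h)})^+}\approx(E\,\Pi_{g^+})\left(\mathbf 1+\tfrac12D^2[K_h]\right).$$

*Proof.* Write $\eta=\eta^{(h)}$ and consider
$$\Pi_{(g+\eta)^+}-\Pi_{g^+}\sum_{j<n}D[\eta]^j/j!.$$
If $\sup|\zeta|$ and $\sup|\eta|$ are both at most $\tau/2$, then (B.4) and Lemma B1 bound its seminorm by $Cm^{-n/2}\|\eta\|_2^n$. The expectation of this bound is at most $C(kv/m)^{n/2}\le Cm^{-3}$.

Otherwise, its norm is at most $C(1+\|\eta\|_1)^n$. This event contributes $O(m^{-2})$, by (B.2) and the Cauchy–Schwarz inequality. Independence therefore gives
$$E\,\Pi_{(g+\eta)^+}\approx(E\,\Pi_{g^+})\sum_{j<n}D^j[E\eta^{\otimes j}]/j!.$$

The odd terms vanish, and $E\eta^{\otimes2}=K_h$. For even $j\ge4$, the Gaussian pairing formula and (B.3) give $\|E\eta^{\otimes j}\|_2\le Ck^{j/4}$. By Lemma B1, these terms have seminorm at most $Ck/m^2$. ∎

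### B.4. Replacing the systems one at a time

A product of $m-1$ laws of two kinds contains at least $(m-1)/2\ge2\ell$ factors of one kind. Each telescoping term below thus contains the square of a background.

*Step 1: replacing the time change by added Poisson points.* Let $r=1+\theta$ with $0\le\theta\le\varepsilon$. For $x=t-s>0$,
$$|c(R(t)-R(s))-c(x)|\le\int_1^{1+\varepsilon}x|c'(zx)|\,dz .$$
By Minkowski's inequality, the right side has $L^2(dx)$ norm at most $\varepsilon\|xc'\|_2$. Also $|r(s)r(t)-1|\le3\varepsilon$. Hence $\|c_r-c_1\|_2\le C\varepsilon\sqrt k$.

Since $\Pi_1\Pi_\theta=\Pi_r$, Lemma B2 gives $P_r-P_1\Pi_\theta\approx\frac12\Pi_rD^2[c_r-c_1]$. Telescoping over the $m$ systems and applying Lemma B1, we obtain
$$\|P_r^m-P_1^m\Pi_{m\theta}\|\le C\left(\sqrt{k/m}+\varepsilon\sqrt k\right)\to0,\tag{B.6}$$
uniformly in $\theta$.

*Step 2: changing the systems and the trend together.* Take independent copies $\eta_l^{(h)}$ of $\eta^{(h)}$, for $1\le l\le m$ and $h=0,1$. For $0\le i\le m$, put
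$$\gamma_i=\tau+\sum_{l\le i}\eta_l^{(1)}+\sum_{l>i}\eta_l^{(0)},\qquad \Lambda_i=P_1^{\,i}\,\Pi_1^{\,m-i}\,E\,\Pi_{\gamma_i^+}.$$
The functions $1+\gamma_0/m$ and $1+\gamma_m/m$ have the laws of $r^{(0)}$ and $r^{(1)}$. By Section B.1 and (B.6),
$$\Big\|\Lambda_0-\int\Pi_{mr}\,\pi_0(dr)\Big\|+\Big\|\Lambda_m-\int P_r^m\,\pi_1(dr)\Big\|\to0.\tag{B.7}$$

Fix $i\ge1$ and let $g=\gamma_i-\eta_i^{(1)}$. Put $\bar X=E\,\Pi_{g^+}$ and $X_h=E\,\Pi_{(g+\eta_i^{(h)})^+}$. Then
$$\Lambda_i-\Lambda_{i-1}=P_1^{\,i-1}\Pi_1^{\,m-i}\,(P_1X_1-\Pi_1X_0),$$
and
$$P_1X_1-\Pi_1X_0=(P_1-\Pi_1)(X_1-\bar X)+\left\{(P_1-\Pi_1)\bar X+\Pi_1(X_1-X_0)\right\}.$$

By the three lemmas and (B.3), each factor of the first product has seminorm at most $C\sqrt k/m$. Assigning one background to each factor bounds its contribution by $Ck/m^2$. By Lemmas B2 and B3, the expression in braces satisfies
$$(P_1-\Pi_1)\bar X+\Pi_1(X_1-X_0)\approx\tfrac12\Pi_1\bar X\,D^2[c_1+K_1-K_0].$$
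Apply Lemma B1 and sum over $i$ to get
$$\|\Lambda_m-\Lambda_0\|\le C\left(\sqrt{k/m}+\|c_1+K_1-K_0\|_2\right).$$
The right side tends to zero by (B.1) and (B.3). Together with (B.7), this proves Proposition 3 and completes the proof of Theorem 1. ∎
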